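# Polynomial-Time Reinforcement Learning in Latent MDPs by Sequential Thinning of Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent Markov decision process (LMDP), each episode is played in one of $M$ unknown MDPs, and the agent is never told which. For fixed $M$, polynomially many episodes are known to suffice for learning a near-optimal policy. However, the known algorithms search over the space of models, and no efficient implementation is available, even when the MDPs differ only in their rewards. We give a polynomial-time algorithm for every fixed $M$, with no assumption of separation, observability or reachability. With $S$ states, $A$ actions and horizon $H$, it finds an $\varepsilon$-optimal history-dependent policy from $(2MSAH)^{O(M)}/\varepsilon^2$ episodes in time $(2MSAH/\varepsilon)^{O(M)}$. The exploration is reward-free, and the algorithm never fits an LMDP. It maintains short lists of executable policies and compares them after roll-ins made of at most $2M$ previously learned pieces. A known sample lower bound forces an exponent linear in $M$. We show that the factor $(1/\varepsilon)^{\Omega(M)}$ in the running time is also necessary under the exponential time hypothesis.

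## 1 Introduction

A latent Markov decision process is a collection of $M$ MDPs, called *contexts*, on common state and action spaces. At the start of an episode one context is drawn at random. It stays fixed and hidden until the episode ends. The model describes a decision maker who faces a population with unobserved types. It arises in multi-task learning (Brunskill and Li, 2013), web applications (Hallak et al., 2015), adaptive management in ecology (Chadès et al., 2012) and medical decisions (Steimle et al., 2021). Every transition carries information about the context, so a good policy must in general use the whole history.

An LMDP is a partially observable MDP (POMDP). Learning a general POMDP can take a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). For LMDPs, Kwon et al. (2021a) proved a lower bound of $\Omega((SA/M)^M/\varepsilon^2)$ episodes. One line of research avoids this bound through extra assumptions, such as contexts that are revealed after each episode or are well separated (Kwon et al., 2021a; Chen et al., 2024). For POMDPs satisfying an observability condition, Golowich et al. (2022) gave a quasi-polynomial-time learner. A general LMDP satisfies none of these conditions.

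A second line makes no such assumptions and regards $M$ as a constant. It began with *reward-mixing* MDPs, whose contexts share their transitions. Kwon et al. (2021b) gave a polynomial-time algorithm for two equally likely reward models. Kwon et al. (2023) obtained polynomial sample complexity for every fixed number of reward models, by matching moments of degree up to $2M-1$. They noted that a brute-force search for a matching model may take time exponential in $SA$, and left the computational problem open (their Section 3.3). Kwon et al. (2024) then proved polynomial sample complexity for all LMDPs with fixed $M$. Their algorithm searches a likelihood confidence set for models that disagree, and it too has no known efficient implementation. This leaves the following question.

> Can LMDPs with a fixed number of contexts be learned in polynomial time?

### 1.1 Our Contributions

We answer the question affirmatively. Write $K=2MSAH$. Our algorithm explores for $K^{O(M)}/\varepsilon^2$ episodes without reference to the objective. Given any reward function, it then computes an $\varepsilon$-optimal history-dependent policy. The total time is $(K/\varepsilon)^{O(M)}$ (Theorem 2). To our knowledge, polynomial time was not previously known for general LMDPs with two contexts, or for reward-mixing MDPs with three. Table 1 compares the results.

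| Model | Reference | Episodes | Running time |
|---|---|---|---|
| Reward-mixing, $M=2$, equal weights | Kwon et al. (2021b) | $\mathrm{poly}(H)S^2A^2/\varepsilon^4$ | polynomial |
| Reward-mixing, any $M$ | Kwon et al. (2023) | $K^{O(M)}/\varepsilon^2$ | no polynomial bound |
| General LMDP | Kwon et al. (2024) | $K^{O(M)}/\varepsilon^2$ | no polynomial bound |
| **General LMDP** | **this paper** | $K^{O(M)}/\varepsilon^2$ | $(K/\varepsilon)^{O(M)}$ |

*Table 1: Learning without separation assumptions, for binary rewards. Logarithmic factors are omitted.*

There are three obstacles. First, the contexts need not be identifiable, so they cannot be explored one at a time. We show that this is unnecessary. Every belief splits into nonnegative pieces, each of which either follows a learned policy or involves fewer contexts. Consequently, concatenations of $2M$ learned policies expose everything that any history-dependent policy can detect (Lemma 3).

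Second, policies learned for one layer are used to learn the next. Losing even a constant factor per layer would be fatal. The nonnegativity of the pieces lets us discard rarely visited states without passing the error on to later layers.

Third, planning must compare $(K/\varepsilon)^{O(M)}$ policies, which is too many to test in the environment. We express their values through a list of tested policies whose size is independent of $\varepsilon$. The coefficients of this representation stay bounded over the whole horizon (Lemma 4).

Several ingredients come from earlier work.

- Concatenating policies at $O(M)$ checkpoints is due to Kwon et al. (2024). Eliminating one mixture component at a time appears in Chen and Moitra (2019) and Kwon et al. (2023).
- Our backward sweep combines value vectors (Smallwood and Sondik, 1973), incremental pruning (Cassandra et al., 1997) and policy search by dynamic programming (Bagnell et al., 2003).
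- Layer-by-layer exploration and the truncation of rare states are familiar from block MDPs (Misra et al., 2020; Mhammedi et al., 2023).
- The thinning step uses barycentric spanners (Awerbuch and Kleinberg, 2008) and a grid, as in the construction of geometric coresets (Agarwal et al., 2004). Golowich et al. (2022) used spanners for exploration in POMDPs, and Liu and Moitra (2025) used them to learn low-rank sequence models.

### 1.2 Organization of the Paper

Section 2 defines the model, and Section 3 defines the experiments that the agent performs. Section 4 presents the algorithms. Section 5 states the main theorem and derives it from two lemmas. Section 6 proves the computational lower bound. The lemmas are proved in the appendices.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. For vectors in $\mathbb R^M$, the symbol $\circ$ denotes the entrywise product, $\mathbf 1$ is the all-ones vector, and inequalities are entrywise. Constants hidden in $O(\cdot)$ are absolute. Running time counts environment steps and arithmetic operations. With failure probability $\beta$, the rational numbers involved have bit length polynomial in $M$ and $\log(K/(\varepsilon\beta))$.

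## 2 Preliminaries of Latent MDPs

*Model.* Layer $0$ consists of a root $o$, and each of the layers $1,\dots,H$ consists of $S$ nodes. There are $N=SH+1$ nodes in all. An *edge* is a triple $e=(u,a,v)$, where $a\in[A]$ and $v$ lies in the layer after $u$. It carries a vector $P_e\in[0,1]^M$, whose $m$-th entry is the probability that action $a$ at $u$ leads to $v$ in context $m$. Thus $\sum_vP_{(u,a,v)}=\mathbf 1$.

Each episode starts at $o$, with a hidden context drawn from a probability vector $w\in\mathbb R^M$. The agent observes the nodes it visits. It knows $S,A,H$ and $M$ (an upper bound on $M$ suffices), but not $w$ or the vectors $P_e$. A reward function assigns a value $r(v)\in[0,1]$ to each node, with $r(o)=0$.

*Unknown rewards and initial states.* In the usual formulation, the initial state and the rewards are random, with unknown laws that depend on the context. Rewards take one of $Z$ known values in $[0,1]$. This reduces to our model: draw the initial state in the transition out of the root, and append the latest reward to the state. The reduction replaces $S$ by $SZ$ and $H$ by $H+1$, and preserves all policies and their values.

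*Policies.* A *path* $\tau$ is a sequence of consecutive edges. Let $\mathrm{end}(\tau)$ be its last node, and let $P(\tau)$ be the entrywise product of its edge vectors. The empty path has $P(\tau)=\mathbf 1$. A deterministic policy $\pi$ from $u$ assigns an action to each path starting at $u$. Let $\mathcal T_h(\pi,u)$ be the set of paths from $u$ to layer $h$ that follow $\pi$. For every $x\ge0$,

$$\sum_{\tau\in\mathcal T_h(\pi,u)}\|x\circ P(\tau)\|_1=\|x\|_1.\tag{1}$$

We call $w\circ P(\tau)$ the (unnormalized) *belief* after $\tau$. The value of a policy from the root is

$$J(\pi)=\sum_{h=1}^H\ \sum_{\tau\in\mathcal T_h(\pi,o)}r(\mathrm{end}(\tau))\,\|w\circ P(\tau)\|_1 .$$

Let $J^*$ be the largest value. Randomized policies are mixtures of deterministic ones, so a deterministic policy attains $J^*$.

*Controllers and plans.* A *controller* at $u$ consists of an action and a pointer to a controller at each node of the next layer. In layer $H$ it is empty. Controllers are finite-state policies.

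A *plan* at $u$ is defined in the same way, except that it ends with a payoff. It is either $\mathsf{stop}(c)$ for some $c\in\{0,1,-1\}$, or an action $a$ together with a plan $\gamma_v$ at each node $v$ of the next layer. Payoffs are used for bookkeeping and are unrelated to $r$. The *value vector* $\alpha(\gamma)\in[-1,1]^M$ lists the expected payoff of $\gamma$ in each context:

$$\alpha(\mathsf{stop}(c))=c\mathbf 1,\qquad \alpha(\gamma)=\sum_vP_{(u,a,v)}\circ\alpha(\gamma_v).$$

The plan $-\gamma$ has all payoffs negated, and is stored with a sign bit.

## 3 Routes, Probes and Signatures

The agent cannot observe value vectors. It can estimate certain linear functions of them, as follows.

A *route* from $u$ to a node $v$ in a later layer is a plan at $u$ whose payoffs are $0$ or $1$, with payoff $1$ occurring only at $v$. Its value vector is nonnegative. Each edge $e=(u,a,v)$ defines a one-step route with value vector $P_e$. The algorithm will build a set $\Psi(u,v)$ of at most $M+A$ routes for each such pair. When $u$ and $v$ are in consecutive layers, this set includes all $A$ one-step routes.

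A *probe* of length $j$ at $z$ is a sequence of routes $\psi_i\in\Psi(u_{i-1},u_i)$, $i\in[j]$, with $u_0=o$ and $u_j=z$. Its vector is

$$x=w\circ\alpha(\psi_1)\circ\cdots\circ\alpha(\psi_j).$$

This vector is nonnegative and satisfies $\|x\|_1\le1$. The empty probe at the root has vector $w$. Let $\mathcal X_z$ be the list of vectors of the probes at $z$ of length at most $2M$. Then

$$|\mathcal X_z|\le X:=(2N(M+A))^{2M}.$$

The list $\mathcal X_z$ involves only routes that end no later than the layer of $z$.

The *signature* of a vector $d$ at $z$ is $(\langle x,d\rangle)_{x\in\mathcal X_z}$. The signature of a plan is that of its value vector. We use the seminorm

$$\|d\|_z=\max_{x\in\mathcal X_z}|\langle x,d\rangle|,$$

where an empty maximum is zero.

One episode gives an unbiased estimate in $[-1,1]$ of $\langle x,\alpha(\gamma)\rangle$. Run the routes of the probe in turn. If one of them pays $0$, record $0$. Otherwise run $\gamma$ and record its payoff. Any remaining steps are played arbitrarily. The estimate is unbiased because the process is Markov given the context.

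For the analysis, let $\mathcal B_z^j$ be the set of combinations $\sum_ic_ix_i$ with $\sum_i|c_i|\le1$, where each $x_i$ is the vector of a probe at $z$ of length at most $j$. Appending a route to a probe gives

$$x\in\mathcal B_u^j,\quad\psi\in\Psi(u,v)\quad\Longrightarrow\quad x\circ\alpha(\psi)\in\mathcal B_v^{j+1}.\tag{2}$$

## 4 Sequential Exploration and Planning

Fix $\varepsilon\in(0,1)$. The algorithms use the parameters

$$\theta=\frac1{2SH},\qquad B=5MSN,\qquad \eta=\frac{\varepsilon}{21SH^2},\qquad \sigma=\frac{\eta}{(2B)^{M+2}},\qquad \delta=\frac{\sigma}{22M\sqrt X}.$$

Every signature entry is estimated to accuracy $\delta=\varepsilon K^{-O(M)}$.

### 4.1 Thinning a List

Signatures are long vectors, but at each node they lie in a subspace of dimension at most $M$. This lets us shorten any list.

**Lemma 1.** *Let $z$ be a node, and let $\alpha_1,\dots,\alpha_n\in[-1,1]^M$ be unknown. Suppose that each entry of their signatures at $z$ is given by an estimate in $[-1,1]$ with error at most $\delta$.*

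*(a) A procedure $\mathsf{Basis}$ finds $I\subseteq[n]$ with $|I|\le M$, and coefficients $c_{ij}\in[-2,2]$, such that for all $i$,*

$$\Big\|\alpha_i-\sum_{j\in I}c_{ij}\alpha_j\Big\|_z\le\sigma/2.$$

*(b) For $\xi\in(0,1/2]$, a procedure $\mathsf{Thin}_\xi$ finds $I'\subseteq[n]$ with $|I'|\le(6M/\xi)^M$. For each $i$ it also finds $i'\in I'$ and coefficients $c'_{ij}$ such that*

$$\sum_{j\in I'}|c'_{ij}|\le\xi,\qquad\Big\|\alpha_i-\alpha_{i'}-\sum_{j\in I'}c'_{ij}\alpha_j\Big\|_z\le\sigma.$$

*Both procedures run in time polynomial in $n$, $M$, $X$ and $\log(1/(\delta\xi))$.*

The size bound in (b) depends on $\xi$ but not on $\sigma$. This is why the number of plans tested in the environment will be bounded independently of $\varepsilon$. The proof is in Appendix B.

### 4.2 Sequential Exploration

The basic operation is a backward sweep that produces a list $\Gamma_u$ of plans at each node $u$. Let $v_1,\dots,v_S$ be the nodes of the layer after $u$. Suppose that a plan $f$ at $u$ plays $a$ and continues with $\mathsf{stop}(0)$ at $v_i$. For a plan $g$ at $v_i$, let $f\oplus_ig$ be the plan that continues with $g$ there instead. Then

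$$\alpha(f\oplus_ig)=\alpha(f)+P_{(u,a,v_i)}\circ\alpha(g).\tag{3}$$

The sweep assigns continuations one node at a time and thins the list after each assignment.

**Algorithm 1: Backward sweep**

*Input:* a layer $h$, a list $\Gamma_v$ for each node $v$ of that layer, and a mode, *unsigned* or *signed*.

For each node $u$ in layers $h-1,\dots,0$, in this order:

1. For each action $a$, let $F_{u,a,0}$ contain only the *zero plan*, which plays $a$ and then stops with payoff $0$.
2. For each action $a$ and for $i=1,\dots,S$:
   - Form all plans $f\oplus_ig$ with $f\in F_{u,a,i-1}$ and $g\in\Gamma_{v_i}$.
   - Estimate their signatures at $u$ from fresh episodes.
   - Let $F_{u,a,i}$ be the sublist selected by $\mathsf{Thin}_\theta$.
   - In signed mode, add to $F_{u,a,i}$ the zero plan and the negatives of its members.
3. Set $\Gamma_u=\bigcup_aF_{u,a,S}$. In signed mode, also add $\mathsf{stop}(0)$ and $\mathsf{stop}(\pm1)$.

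**Algorithm 2: Exploration**

1. For $h=1,\dots,H$ and each node $v$ of layer $h$:
   - Run an unsigned sweep from layer $h$, with $\Gamma_v=\{\mathsf{stop}(1)\}$ and with $\{\mathsf{stop}(0)\}$ at the other nodes of that layer. Denote all its lists by $\Gamma_u^v$.
   - For each $u$ in an earlier layer, let $\Psi(u,v)$ be the sublist of $\Gamma_u^v$ selected by $\mathsf{Basis}$. If $u$ is in layer $h-1$, add the one-step routes.
2. Run a signed sweep from layer $H$, with $\{\mathsf{stop}(0),\mathsf{stop}(\pm1)\}$ at each node of that layer. Store its lists, its estimated signatures and the coefficients returned by $\mathsf{Thin}_\theta$.

A sweep from layer $h$ uses probes only at earlier layers, so all the routes it needs have already been chosen. The procedure $\mathsf{Basis}$ reuses the estimates made in the sweep. The zero plan has signature zero, and the estimate for $-f$ is the negative of that for $f$.

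Put $R=(12MSH)^M$. Lemma 1 gives $|F_{u,a,i}|\le3R$ and $|\Gamma_u|\le6AR$. There are $N$ sweeps, each with at most $NAS$ thinning steps. The total number of estimated entries is therefore at most

$$T=18N^2SA^2R^2X=K^{O(M)}.$$

Each entry is estimated by averaging $\lceil2\delta^{-2}\log(2T/\beta)\rceil$ episodes. If inaccurate estimates cause a call to violate the size bounds in Lemma 1, the algorithm aborts. Let $\mathcal E$ be the event that all estimates have error at most $\delta$. Hoeffding's inequality, applied conditionally on the past, and a union bound give $\mathbb P(\mathcal E)\ge1-\beta$.

### 4.3 Planning from the Stored Data

From now on, $F_{u,a,i}$ and $\Gamma_u$ refer to the signed sweep. A *code* on a list $F$ is a vector $p\in\mathbb R^F$. It represents the vector $\alpha(p)=\sum_fp_f\alpha(f)$. Its estimated signature is the same combination of the stored estimates, and has error at most $\|p\|_1\delta$ on $\mathcal E$.

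For each candidate $f\oplus_ig$, Lemma 1(b) supplies a code $t_{f,g}$ on $F_{u,a,i}$ with

$$\|t_{f,g}\|_1\le1+\theta,\qquad\|\alpha(f\oplus_ig)-\alpha(t_{f,g})\|_u\le\sigma.\tag{4}$$

We use these codes to carry out the operation (3) without further episodes. Let $p$ be a code on $F_{u,a,i-1}$, let $q$ be a code on $\Gamma_{v_i}$, and put $L=\max(\|p\|_1,\|q\|_1)$. Both lists are closed under negation and contain a plan of value zero. Move each negative coefficient to the negated plan, and put the slack on a plan of value zero. This gives probability vectors $\bar p,\bar q$ with $\alpha(p)=L\alpha(\bar p)$ and $\alpha(q)=L\alpha(\bar q)$. Define

$$\mathsf{Merge}(p,q)=L\sum_{f,g}\bar p_f\,\bar q_g\,t_{f,g},$$

with each entry rounded toward zero to a multiple of $\sigma/(3R)$. The rounding keeps the bit lengths bounded.

**Algorithm 3: Planning**

*Input:* the data stored by Algorithm 2 and a reward function $r$. The algorithm builds lists $\Lambda_u$ of pairs (controller, code).

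1. For $v$ in layer $H$, let $\Lambda_v$ contain one pair: the empty controller, and the code with coefficient $r(v)$ on $\mathsf{stop}(1)$ and zero elsewhere.
2. For each $u$ in layers $H-1,\dots,0$, in this order, and each action $a$:
   - Let $Q_0$ contain one pair: the action $a$ with no continuations yet assigned, and the zero code.
   - For $i=1,\dots,S$, form a candidate from each $(\omega,p)\in Q_{i-1}$ and $(\omega',q)\in\Lambda_{v_i}$. It extends $\omega$ by $\omega'$ at $v_i$ and has code $\mathsf{Merge}(p,q)$. Let $Q_i$ be the sublist selected by $\mathsf{Thin}_\eta$, applied to the estimated signatures divided by $2H$.
   - For each pair in $Q_S$, add $r(u)$ to its coefficient of $\mathsf{stop}(1)$ and insert it into $\Lambda_u$.
3. Output the controller of the pair $(\omega,p)\in\Lambda_o$ with the largest estimate of $\langle w,\alpha(p)\rangle$.

The estimate in the last step is available because the only probe at the root has vector $w$.

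## 5 Near-Optimality and Complexity Analysis

**Theorem 2.** *Consider any LMDP with at most $M$ contexts, $S$ states, $A$ actions and horizon $H$. Let $K=2MSAH$ and $\varepsilon,\beta\in(0,1)$. Algorithm 2 uses at most*

$$K^{O(M)}\,\varepsilon^{-2}\log(2/\beta)$$

*episodes. With probability at least $1-\beta$, simultaneously for every reward function, Algorithm 3 outputs a controller $\widehat\omega$ satisfying*

$$J(\widehat\omega)\ge J^*-\varepsilon .$$

*The two algorithms together run in time $(K/\varepsilon)^{O(M)}\log(2/\beta)$.*

The comparison is with the best history-dependent policy. The bounds do not depend on the smallest mixing weight, on distances between contexts, or on how hard a state is to reach. The agent needs only ordinary episodes started at the root. We have not optimized the constants in the exponents.

The proof has two parts. The first shows that the probes capture every belief that matters. The second turns this into a guarantee for planning.

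### 5.1 Coverage by Short Probes

For a node $z$ and $b\in\mathbb R^M$, define

$$\varphi_z(b)=\max\{|\langle b,d\rangle|:\ \|d\|_\infty\le1,\ \|d\|_z\le\sigma\}.$$

This is the largest effect, at belief $b$, of a bounded error that the probes can barely detect. The function $\varphi_z$ is a seminorm, and

$$\varphi_z(b)\le\|b\|_1\ \text{ for all }b,\qquad\varphi_z(b)\le\sigma\ \text{ for }b\in\mathcal B_z^{2M}.\tag{5}$$

**Lemma 3.** *On $\mathcal E$, every deterministic policy $\pi$ and every layer $h$ satisfy*

$$\sum_{\tau\in\mathcal T_h(\pi,o)}\varphi_{\mathrm{end}(\tau)}\big(w\circ P(\tau)\big)\le\eta .$$

The idea is as follows. Start from a nonnegative vector $x$ at $u$, and let $y_z$ be the vector obtained by following the best learned route to $z$. Along an edge $e$ from $z$ to $z'$, subtract from $y_z\circ P_e$ the largest multiple of $y_{z'}$ that leaves a nonnegative remainder. The remainder involves fewer contexts than $x$, and it is a combination of probes that are longer by at most two routes. The subtracted parts evolve like a single tabular MDP, and the backward sweep competes with every policy in that MDP. An induction on the number of contexts finishes the argument. Appendix A.1 gives the full proof.

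### 5.2 Accuracy of Planning

**Lemma 4.** *On $\mathcal E$, the following hold for every reward function. All codes formed by Algorithm 3 have $\ell_1$ norm at most $2H$. Every pair $(\omega,p)\in\Lambda_o$ satisfies*

$$|\langle w,\alpha(p)\rangle-J(\omega)|\le6SH^2\eta,$$

*and some pair in $\Lambda_o$ satisfies*

$$\langle w,\alpha(p)\rangle\ge J^*-14SH^2\eta.$$

The proof, which uses Lemma 3, is in Appendix A.2.

**Proof of Theorem 2.** Section 4.2 gives the episode count and the bound $\mathbb P(\mathcal E)\ge1-\beta$. The event $\mathcal E$ does not involve the reward function. On this event, the estimates in the last step of Algorithm 3 have error at most $2H\delta$. Since $4H\delta\le SH^2\eta$, Lemma 4 gives

$$J(\widehat\omega)\ge J^*-14SH^2\eta-4H\delta-6SH^2\eta\ge J^*-21SH^2\eta=J^*-\varepsilon .$$

All lists in Algorithm 2 have size $K^{O(M)}$. In Algorithm 3 we have $|Q_i|\le(6M/\eta)^M$ and $|\Lambda_u|\le A(6M/\eta)^M$. Each merge takes $K^{O(M)}$ operations, and each new plan or controller is stored as an action and at most $S$ pointers. The time bound now follows from Lemma 1. $\blacksquare$

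## 6 Necessity of the Exponent

The sample lower bound of Kwon et al. (2021a) shows that the exponent of $SA$ must grow linearly with $M$. In Theorem 2 the exponent of $1/\varepsilon$ is $2$ for the episodes, but $O(M)$ for the time. This difference is necessary, even when the model is known.

We use the randomized exponential time hypothesis (ETH). By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT to 1-in-3-SAT (Schaefer, 1978), it has the following consequence. There is a constant $c>0$ such that no bounded-error algorithm decides, in time $O(2^{cq})$, whether $q$ clauses of three literals admit an assignment making exactly one literal true in each clause.

**Proposition 5.** *Assume randomized ETH, and fix an even $M\ge2$. No algorithm, given an explicit LMDP with $M$ contexts and $S=A=2$, finds an $\varepsilon$-optimal policy with probability at least $2/3$ in time $\mathrm{poly}(\text{input length})\cdot\varepsilon^{-cM/7}$. Here the time includes executing the policy once.*

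**Proof.** Take an instance with $q$ clauses and $n\le3q$ variables. Divide the clauses into $M/2$ groups of at most $g=\lceil2q/M\rceil$ clauses, numbered from $0$ within each group. For $x\in\{0,1\}^n$, let $s_{j,i}(x)$ be the number of true literals in clause $i$ of group $j$, and set

$$\ell_j(x)=\sum_i3^i\,(s_{j,i}(x)-1).$$

No nonzero digit $s_{j,i}(x)-1\in\{-1,1,2\}$ is divisible by $3$. Hence $x$ is a solution exactly when every $\ell_j(x)$ is zero. Put $D=2\cdot3^g$. We can write $\ell_j(x)=\sum_{t=1}^n\ell_{j,t}(x_t)$ with $|\ell_{j,t}|\le D$.

The LMDP has horizon $n$ and equally likely contexts $(j,+)$ and $(j,-)$. Its states are *alive* and *dead*. The agent starts alive, and death is absorbing. At step $t$, action $x_t$ keeps the agent alive in context $(j,\pm)$ with probability

$$\exp\Big(-\frac1n\pm\frac{\ell_{j,t}(x_t)}{nD}\Big)\le1 .$$

The only reward is $1$ for being dead in the last layer. A deterministic policy that plays $x$ while alive has value

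$$1-\frac{2}{eM}\sum_{j=1}^{M/2}\cosh\Big(\frac{\ell_j(x)}{nD}\Big).$$

Set $\varepsilon=1/(20Mn^2D^2)$. Solutions have value $1-1/e$. Since $\cosh t\ge1+t^2/2$, every other assignment has value smaller by at least $1/(eMn^2D^2)\ge7\varepsilon$. Rounding the probabilities to within $\varepsilon/n$ changes all values by at most $\varepsilon$, and gives an input of length polynomial in $q$.

Suppose that a solution exists. An $\varepsilon$-optimal policy for the rounded model is $3\varepsilon$-optimal for the original one. Feeding it the observation *alive* at every step therefore produces a solution with probability at least $4/7$, even if the policy is randomized. Solutions can be verified, so a constant number of repetitions decides the instance. For fixed $M$, the total time is $\mathrm{poly}(q)\cdot81^{cq/7}=O(2^{cq})$, a contradiction. $\blacksquare$

Episodes of an explicit model can be simulated, so the lower bound also applies to learning algorithms.

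## Appendix A. Proofs of Main Lemmas

We work on the event $\mathcal E$ throughout. For a target $v$, a node $z$ in the same or an earlier layer, and $x\ge0$, put

$$G_z^v(x)=\max_{\gamma\in\Gamma_z^v}\langle x,\alpha(\gamma)\rangle .$$

All value vectors in an unsigned sweep are nonnegative. Hence $G_z^v$ is nonnegative, monotone and positively homogeneous. In the layer of $v$, we have $G_v^v(x)=\|x\|_1$ and $G_z^v(x)=0$ for $z\ne v$. The following technical lemma is proved in Appendix B.

**Lemma 6.** *Let $z$ lie in an earlier layer than $v$, and let $x\in\mathcal B_z^{2M}$ be nonnegative. For every action $a$,*

$$G_z^v(x)\ge(1-\theta)^S\sum_{z'}G_{z'}^v\big(x\circ P_{(z,a,z')}\big)-S\sigma.\tag{6}$$

*Moreover,*

$$G_z^v(x)\le2M\max_{\psi\in\Psi(z,v)}\|x\circ\alpha(\psi)\|_1+\sigma.\tag{7}$$

### A.1 Proof of Lemma 3

Define $E_0=0$ and $E_k=5B^2\sigma+2BE_{k-1}$. We prove the following statement by induction on $k=0,\dots,M$.

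**Claim.** *Let $x\in\mathcal B_u^{2(M-k)}$ be nonnegative, with at most $k$ nonzero entries. For every deterministic policy $\pi$ from $u$, and every layer $h$ no earlier than that of $u$,*

$$\sum_{\tau\in\mathcal T_h(\pi,u)}\varphi_{\mathrm{end}(\tau)}\big(x\circ P(\tau)\big)\le E_k.\tag{8}$$

The lemma is the case $k=M$, $u=o$, $x=w$, because

$$E_M\le10B^2(2B)^{M-1}\sigma\le(2B)^{M+2}\sigma=\eta.$$

For $k=0$ we have $x=0$, and the claim is trivial. Fix $k\ge1$, together with $u,x,\pi$ and $h$.

*Step 1: Splitting along an edge.* Set $y_u=x$. For each node $z$ in a later layer, let $y_z=x\circ\alpha(\psi)$, where $\psi\in\Psi(u,z)$ maximizes the $\ell_1$ norm of this vector. Set $y_z=0$ if $\Psi(u,z)$ is empty. Each $y_z$ is nonnegative and is supported within the support of $x$. By (2),

$$y_z\in\mathcal B_z^{2(M-k)+1}\subseteq\mathcal B_z^{2M}.\tag{9}$$

Put $\zeta=4B\sigma$, and call $z$ *active* if $\|y_z\|_1\ge\zeta$. If $u$ is inactive, then (1) and (5) bound the sum in (8) by $\zeta\le E_k$. So assume that $u$ is active.

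For an edge $e=(z,a,z')$ between active nodes, define

$$\lambda_e=\min_{m:\,(y_{z'})_m>0}\frac{(y_z\circ P_e)_m}{(y_{z'})_m},\qquad\rho_e=y_z\circ P_e-\lambda_ey_{z'}.\tag{10}$$

The vector $\rho_e$ is nonnegative and is supported within the support of $x$. It vanishes at a coordinate attaining the minimum, and that coordinate belongs to the support of $x$. So $\rho_e$ has at most $k-1$ nonzero entries. Since $\Psi(z,z')$ contains the one-step routes, (2) and (9) give

$$\frac{\rho_e}{1+\lambda_e}\in\mathcal B_{z'}^{2(M-k+1)}.\tag{11}$$

The induction hypothesis therefore applies to this vector.

*Step 2: Bounding the weights.* Call a path *active* if it starts at $u$, follows $\pi$, and visits only active nodes. Let $\lambda(\tau)$ be the product of the numbers $\lambda_e$ along it. For each active node $z$, put

$$\kappa_z=\sum_{\tau\text{ active},\ \mathrm{end}(\tau)=z}\lambda(\tau).$$

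In particular, $\kappa_u=1$. For each node $v$ in a later layer than $u$, define its inflow

$$I_v=\sum_\tau\lambda(\tau)\,\big\|y_{\mathrm{end}(\tau)}\circ P_{(\mathrm{end}(\tau),\pi(\tau),v)}\big\|_1,$$

where the sum is over active paths that end in the layer before $v$. If $v$ is active, (10) implies $\kappa_v\|y_v\|_1\le I_v$.

We show by induction on the layer of $v$ that

$$\kappa_v\le5M\ \text{ if }v\text{ is active},\qquad I_v\le5M\zeta\ \text{ if }v\text{ is inactive}.\tag{12}$$

Let $u$ and $v$ lie in layers $s<t$. Set $W_t=I_v$, and for $s\le j<t$ set

$$W_j=\sum_{\tau\text{ active, ending in layer }j}\lambda(\tau)\,G^v_{\mathrm{end}(\tau)}\big(y_{\mathrm{end}(\tau)}\big).$$

Thus $W_s=G_u^v(x)$. By (9), we may apply (6) to each term of $W_j$, with the action $\pi(\tau)$.

If $j+1<t$, we drop the inactive successors, whose contributions are nonnegative. For an active successor $z'$, monotonicity and (10) give $G^v_{z'}(y_z\circ P_e)\ge\lambda_eG^v_{z'}(y_{z'})$. If $j+1=t$, only the successor $v$ contributes, and its contribution is $\|y_z\circ P_e\|_1$. In both cases,

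$$W_j\ge(1-\theta)^SW_{j+1}-S\sigma\sum_{z\text{ active in layer }j}\kappa_z .$$

We have $(1-\theta)^{SH}\ge1/2$, and $\kappa_z\le5M$ in all layers before $t$. Iterating the last inequality gives

$$G_u^v(x)\ge\tfrac12I_v-5MSN\sigma=\tfrac12I_v-B\sigma.$$

On the other hand, (7) gives $G_u^v(x)\le2M\|y_v\|_1+\sigma$. Therefore

$$I_v\le4M\|y_v\|_1+2(B+1)\sigma\le4M\|y_v\|_1+\zeta\le5M\max\{\|y_v\|_1,\zeta\}.$$

This proves both cases of (12). Note that the bound $5M$ is the same in every layer.

*Step 3: Splitting along a path.* Let $\tau=(e_1,\dots,e_n)\in\mathcal T_h(\pi,u)$ visit the nodes $z_0=u,z_1,\dots,z_n$. Let $\ell$ be the largest index such that $z_0,\dots,z_\ell$ are all active. Write $\tau_{\le j}$ for the first $j$ edges of $\tau$ and $\tau_{>j}$ for the rest. Applying (10) successively gives the exact identity

$$x\circ P(\tau)=\lambda(\tau_{\le\ell})\,y_{z_\ell}\circ P(\tau_{>\ell})+\sum_{j=1}^{\ell}\lambda(\tau_{\le j-1})\,\rho_{e_j}\circ P(\tau_{>j}).$$

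Apply the seminorm $\varphi_{z_n}$, use the triangle inequality, and sum over $\tau$. There are three kinds of terms.

*(i) The first term when $\ell=n$.* By (5), (9) and (12), these terms total at most

$$\sum_{z\text{ active in layer }h}\kappa_z\,\sigma\le5MS\sigma\le B^2\sigma .$$

*(ii) The first term when $\ell<n$.* Bound $\varphi$ by the $\ell_1$ norm, and use (1) to sum over all continuations after the first inactive node. By (12), these terms total at most

$$\sum_{v\text{ inactive}}I_v\le5MN\zeta\le4B^2\sigma .$$

*(iii) The remainder terms.* Fix an active path that consists of a prefix $\tau'$ followed by an edge $e$. After this path, $\pi$ acts as a deterministic policy from the last node of $e$. By (11) and the induction hypothesis, the sum over its continuations is at most $\lambda(\tau')(1+\lambda_e)E_{k-1}$. Each $\tau'$ has at most $S$ one-edge extensions that follow $\pi$. Hence, by (12),

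$$\sum_{\tau',e}\lambda(\tau')\le S\sum_{z\text{ active}}\kappa_z\le B,\qquad\sum_{\tau',e}\lambda(\tau')\lambda_e\le\sum_{z\text{ active}}\kappa_z\le B.$$

These terms total at most $2BE_{k-1}$.

The three bounds add up to $5B^2\sigma+2BE_{k-1}=E_k$. This proves the claim and the lemma. $\blacksquare$

### A.2 Proof of Lemma 4

*Step 1: Norms of the codes.* Rounding toward zero cannot increase the $\ell_1$ norm. By (4),

$$\|\mathsf{Merge}(p,q)\|_1\le(1+\theta)\max\{\|p\|_1,\|q\|_1\}.$$

Let $L_h$ be the largest norm of a code in a list $\Lambda_u$ of layer $h$. Then $L_H\le1$, and a code formed in the $i$-th round of merges in layer $h$ has norm at most $(1+\theta)^iL_{h+1}$. Thus

$$L_h\le(1+\theta)^SL_{h+1}+1,$$

where the last term is absent at the root. Every code therefore has norm at most $(1+\theta)^{SH}H\le2H$.

In particular, each vector $\alpha(p)/(2H)$ lies in $[-1,1]^M$. Its estimated signature has entries in $[-1,1]$ and error at most $\delta$. So Lemma 1 applies to every thinning step of Algorithm 3.

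*Step 2: The error of one operation.* Fix a node $u$ and a vector $b\ge0$. For a merge at $(u,a,v_i)$, equation (3) gives

$$\alpha(p)+P_{(u,a,v_i)}\circ\alpha(q)=L\sum_{f,g}\bar p_f\bar q_g\,\alpha(f\oplus_ig).$$

Let $d$ be the difference between this vector and $\alpha(\mathsf{Merge}(p,q))$. Rounding changes the code by at most $\sigma$ in $\ell_1$ norm. Using (4), $L\le2H$ and $\theta\le1/2$, we obtain

$$\|d\|_u\le L\sigma+\sigma\le6H\sigma,\qquad\|d\|_\infty\le(2+\theta)L+\sigma\le6H.$$

By the definition of $\varphi_u$,

$$\Big|\langle b,\alpha(\mathsf{Merge}(p,q))\rangle-\langle b,\alpha(p)\rangle-\langle b\circ P_{(u,a,v_i)},\alpha(q)\rangle\Big|\le6H\varphi_u(b).\tag{13}$$

Next consider a thinning step. For each candidate code $p$, Lemma 1(b) gives retained codes $p'$ and $p_j$ with

$$\alpha(p)=\alpha(p')+\sum_jc'_j\alpha(p_j)+d',\qquad\sum_j|c'_j|\le\eta,\qquad\|d'\|_u\le2H\sigma.$$

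This identity also gives $\|d'\|_\infty\le2H(2+\eta)\le6H$. Hence

$$\langle b,\alpha(p')\rangle\ge\langle b,\alpha(p)\rangle-2H\eta\|b\|_1-6H\varphi_u(b).\tag{14}$$

*Step 3: Codes predict the values of their controllers.* Let $(\omega,p)\in\Lambda_u$ be built from the action $a$ and the pairs $(\omega_v,p_v)\in\Lambda_v$. Thinning selects pairs without altering them, so $p$ results from $S$ merges and the addition of $r(u)$. By (13), for every $b\ge0$,

$$\Big|\langle b,\alpha(p)\rangle-r(u)\|b\|_1-\sum_v\langle b\circ P_{(u,a,v)},\alpha(p_v)\rangle\Big|\le6SH\varphi_u(b).$$

In layer $H$ we have $\langle b,\alpha(p)\rangle=r(u)\|b\|_1$ exactly.

Now take $(\omega,p)\in\Lambda_o$. Apply the inequality at the end of every path $\tau$ that follows $\omega$ to a layer before $H$, with $b=w\circ P(\tau)$ and with the pair reached along $\tau$. The sum telescopes, and Lemma 3 gives

$$|\langle w,\alpha(p)\rangle-J(\omega)|\le6SH\sum_{h=0}^{H-1}\ \sum_{\tau\in\mathcal T_h(\omega,o)}\varphi_{\mathrm{end}(\tau)}\big(w\circ P(\tau)\big)\le6SH^2\eta .$$

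*Step 4: Some code is nearly optimal.* Put $V_u(b)=\max_{(\omega,p)\in\Lambda_u}\langle b,\alpha(p)\rangle$. Fix a node $u$ before layer $H$, an action $a$ and $b\ge0$. Let $m_i$ be the maximum of $\langle b,\alpha(p)\rangle$ over $Q_i$, so that $m_0=0$. Merge a maximizer in $Q_{i-1}$ with a pair attaining $V_{v_i}(b\circ P_{(u,a,v_i)})$. By (13) and (14),

$$m_i\ge m_{i-1}+V_{v_i}\big(b\circ P_{(u,a,v_i)}\big)-12H\varphi_u(b)-2H\eta\|b\|_1.$$

Summing over $i$ gives

$$V_u(b)\ge r(u)\|b\|_1+\sum_vV_v\big(b\circ P_{(u,a,v)}\big)-12SH\varphi_u(b)-2SH\eta\|b\|_1.$$

Let $\pi^*$ be an optimal deterministic policy. Apply this inequality along all paths $\tau$ that follow $\pi^*$, with $b=w\circ P(\tau)$ and $a=\pi^*(\tau)$. In each of the layers $0,\dots,H-1$, the terms $\varphi_u(b)$ sum to at most $\eta$ by Lemma 3. The terms $\|b\|_1$ sum to $1$ by (1). Therefore

$$V_o(w)\ge J^*-12SH^2\eta-2SH^2\eta=J^*-14SH^2\eta.\qquad\blacksquare$$

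## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Let $s_i$ be the signature of $\alpha_i$, and let $\hat s_i$ be its estimate. Then $\|\hat s_i\|_2\le\sqrt X$ and $\|\hat s_i-s_i\|_2\le\delta\sqrt X$.

*Part (a).* Put $\Delta=2(M+1)\delta\sqrt X$. For $I\subseteq[n]$, let $\mathrm{vol}(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by $(\hat s_i)_{i\in I}$. Define

$$\Phi(I)=\mathrm{vol}(I)/\Delta^{|I|},\qquad\Phi(\emptyset)=1.$$

Starting from the empty set, repeatedly remove, add or exchange one index whenever this at least doubles $\Phi$. Give priority to removals. The comparisons can be made with Gram determinants.

Suppose that $|I|=M+1$. The vectors $\alpha_i$, $i\in I$, satisfy a linear relation whose largest coefficient has absolute value $1$. The true signatures satisfy the same relation. So one $\hat s_i$ lies within distance $(M+1)\delta\sqrt X=\Delta/2$ of the span of the others, and removing it at least doubles $\Phi$. It follows that $|I|\le M+1$ throughout and $|I|\le M$ at termination. Also $\Phi\le\delta^{-(M+1)}$ throughout, so there are $O(M\log(1/\delta))$ moves.

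At termination, let $\sum_{j\in I}c_{ij}\hat s_j$ be the orthogonal projection of $\hat s_i$ onto the span of the selected vectors. For $i\in I$ the conclusion is immediate, so let $i\notin I$. Adding $i$ does not double $\Phi$, so the distance from $\hat s_i$ to its projection is at most $2\Delta$. Exchanging $j$ for $i$ multiplies the volume by at least $|c_{ij}|$, so $|c_{ij}|\le2$. Therefore

$$\Big\|s_i-\sum_{j\in I}c_{ij}s_j\Big\|_\infty\le2\Delta+(2M+1)\delta\le11M\delta\sqrt X=\sigma/2 .$$

*Part (b).* Partition $[-2,2]^I$ into at most $(5M/\xi)^M$ boxes of side at most $\xi/M$. From each box that contains a coefficient vector $(c_{ij})_{j\in I}$, choose one such index $i$. Let $I'$ consist of the chosen indices together with $I$. Then

$$|I'|\le(5M/\xi)^M+M\le(6M/\xi)^M.$$

Given $i$, let $i'$ be the index chosen from its box. Put $c'_{ij}=c_{ij}-c_{i'j}$ for $j\in I$, and $c'_{ij}=0$ otherwise. Then $\sum_j|c'_{ij}|\le\xi$. Applying part (a) to both $i$ and $i'$ gives the error bound $\sigma$. $\blacksquare$

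### B.2 Proof of Lemma 6

Since $x\in\mathcal B_z^{2M}$, we have $|\langle x,d\rangle|\le\|d\|_z$ for every $d$. Since $x\ge0$, all the scores $\langle x,\alpha(\gamma)\rangle$ in the sweep for $v$ are nonnegative.

Let $m_i$ be the largest score in the list $F_{z,a,i}$ of that sweep, so that $m_0=0$. Let $v_1,\dots,v_S$ be the nodes of the layer after $z$. By (3), the largest score among the candidates in round $i$ is

$$\mu_i=m_{i-1}+G^v_{v_i}\big(x\circ P_{(z,a,v_i)}\big).$$

Every retained plan has a score in $[0,m_i]$. Lemma 1(b) therefore gives $\mu_i\le(1+\theta)m_i+\sigma$, and hence $m_i\ge(1-\theta)\mu_i-\sigma$. Iterating over $i$ and using $G_z^v(x)\ge m_S$ proves (6).

For (7), let $\gamma\in\Gamma_z^v$. By Lemma 1(a), $\alpha(\gamma)$ is within $\sigma/2$, in the seminorm $\|\cdot\|_z$, of a combination of at most $M$ vectors $\alpha(\psi)$ with $\psi\in\Psi(z,v)$ and coefficients in $[-2,2]$. Take the inner product with $x$ and use $\langle x,\alpha(\psi)\rangle=\|x\circ\alpha(\psi)\|_1$. $\blacksquare$
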